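# The Price of Self-Sustainability in Offline Scheduling of DAG Tasks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multi-path bound of a DAG (directed acyclic graph) task is self-sustainable: it does not grow when WCETs (worst-case execution times) decrease. This paper asks whether a good schedule can behave in the same way. We consider deterministic offline methods with exact knowledge of the task and unlimited computing time. We require that *no vertex* receives a later finish time when the task is relaxed.

If relaxing means removing edges, no such method can guarantee any speedup. For $m$ cores and fixed $\epsilon>0$, each method takes a $1-\epsilon$ fraction of the sequential time on some task with $2^{O(m\log m)}$ vertices, on which every work-conserving schedule is almost $m$ times faster. The best worst-case approximation ratio is therefore exactly $m$. If the requirement covers both edges and WCETs, tasks with $O(m^3)$ vertices already force a ratio of $\Omega(\sqrt m)$. If it covers WCETs only, the ratio is still $\Omega(\sqrt{\log m/\log\log m})$. We do not know whether this last bound is tight.

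## I. Introduction

Parallel real-time software on multi-cores is commonly modeled as a DAG task, and the model changes while the system is designed. Better timing analysis lowers WCETs, and better dependence analysis removes edges. Such changes ought to be harmless. However, Graham [1] showed that either one can lengthen a list schedule.

The usual remedy is a response time bound that covers all work-conserving schedules, such as Graham's bound or the multi-path bounds [2], [3]. He, Guan, Zhao and Lv [3] observed that a bound can have anomalies of its own. They proved that their optimally computed multi-path bound is *self-sustainable* with respect to WCETs, and stressed the value of this property for incremental design.

Many design tools output more than one number. A time-triggered table fixes a finish time for each vertex, and decomposition-based scheduling [6] assigns each vertex a local deadline. Other components rely on these times. Self-sustainability then means that relaxing the task postpones none of them.

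Running the vertices one by one in a fixed order has this property, but it uses a single core. One would expect an offline tool to do much better. It knows all parameters, may preempt vertices and idle cores, and may compute for as long as it likes. This paper shows that, in the worst case, it cannot do better when edges may be removed. It also cannot stay within a constant factor of the optimum when only WCETs change.

The paper makes four contributions. All concern deterministic methods and the finish times of all vertices.

- With respect to edges, the best worst-case ratio of a self-sustainable method is exactly $m$. The hard tasks have equal WCETs and exponential size (Section IV).
- With respect to edges and WCETs together, tasks with $O(m^3)$ vertices force a ratio of $\Omega(\sqrt m)$ (Section V).
- With respect to WCETs alone, the ratio is $\Omega(\sqrt{\log m/\log\log m})$ on very large tasks (Section VI).
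- A method that remembers its earlier answers can follow one increasing sequence of $N$ WCET vectors with ratio $O(\log^2N)$ (Section VI-C). The first two lower bounds hold even with such memory.

## II. Related Work

Earlier work on anomalies falls into three directions.

The first direction concerns the analysis. Sustainability was formalized in [4] and self-sustainability in [5]. Graham's bound does not increase when edges are removed or WCETs are reduced, and the bound in [3] has this property for WCETs. These results constrain a verdict or a single number.

The second direction concerns early completion at runtime. Manacher [7] stabilized list schedules, and Ha and Liu [8] studied when the start and finish times of individual jobs are predictable. Anomaly-free DAG schedulers are given in [9], [10], [11], and a monotone pipeline in [12]. The strict anomaly freedom of Zhu et al. [11] is the closest notion to ours, since it also constrains every vertex. These works design dispatchers for uncertain execution times. In our setting nothing is uncertain, and the whole schedule may be recomputed after each change.

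The third direction bounds the cost of monotonicity in other fields, for example in cost sharing [13]. We know of no published lower bound of this kind for offline DAG scheduling.

The restarts in Section IV resemble rollbacks in optimistic simulation [14]. Section VI makes an algorithm order-invariant through Ramsey theory, in the manner of Yao [15], using a theorem from [16], [17]. Section VI-C combines the entropy splitting of [18] with the logarithmic method of [19].

## III. System Model

### A. Task Model

A task is a DAG $G=(V,E)$ with a WCET $c(v)>0$ for each vertex. Its total WCET is $vol(G)$, and the largest total WCET of a path is $len(G)$. Multiple sources and sinks are allowed. A *relaxation* of $G$ is a task obtained by removing edges, reducing WCETs to smaller positive values, or both. The task $G$ is a relaxation of itself.

### B. Scheduling Model

There are $m\ge2$ identical cores. Preemption, migration and idling are allowed, but a vertex never runs on two cores at once.

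**Definition 1 (Timetable).** A timetable is a function $f:V\to\mathbb R$ such that some schedule executes every vertex $v$ for $c(v)$ time units within
$$\Big[\max_{(u,v)\in E}f(u),\ f(v)\Big],$$
where an empty maximum is $0$. Its response time is $R=\max_v f(v)$.

The finish times of any preemptive or non-preemptive schedule form a timetable. So do the local deadlines of a feasible decomposition.

Let $OPT(G)$ be the least possible response time. By [1], every work-conserving schedule finishes by $len(G)+vol(G)/m$. Hence
$$vol(G)/m\ \le\ OPT(G)\ \le\ len(G)+vol(G)/m.\tag{1}$$

A *method* for $G$ assigns a timetable to every relaxation of $G$. It may be tailored to $G$ and $m$. Its *ratio* is the supremum of $R/OPT$ over these relaxations.

**Definition 2 (Self-Sustainability).** A method is self-sustainable *with respect to edges* if removing edges from a relaxation never increases any $f(v)$. It is self-sustainable *with respect to WCETs* if reducing WCETs of a relaxation never increases any $f(v)$.

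The requirement on every vertex matters. If only $R$ were constrained, an optimal scheduler would qualify.

**Example 1.** Fix a topological order of $G$, and let $f(v)$ be the total WCET of the vertices up to and including $v$. This *sequential method* is self-sustainable in both senses. Its response time is the volume, so its ratio is at most $m$.

**Example 2.** Let $m=2$, and let $G$ have three unit vertices and edges $(v_1,v_2)$, $(v_1,v_3)$. With only the first edge, a work-conserving schedule finishes $v_1$ and $v_3$ at time $1$. With only the second, it finishes $v_1$ and $v_2$ at time $1$. With neither, self-sustainability would require all three to finish at time $1$, which is impossible. Some capacity must therefore be given up, and the question is how much.

## IV. The Price with Respect to Edges

This section shows that the sequential method has the best possible worst-case ratio. Section IV-A turns a self-sustainable method into a game. Section IV-B gives a strategy for the adversary, and Section IV-C analyzes it.

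Fix $\epsilon\in(0,1)$ and the parameters in Table I.

**Table I. Notation used in Section IV**

| Notation | Description |
|---|---|
| $J=\lceil 12m/\epsilon\rceil$ | depth of the recursion |
| $k=\lceil 4m(J+2)/\epsilon\rceil$ | number of jobs in a block |
| $q=k^{2J}$ | number of blocks |
| $n=kq+1$ | number of jobs |

### A. The Game

The task $G$ consists of *jobs* $0,\dots,n-1$. Each job is a path of $n$ vertices of WCET $1/n$, so $vol(G)=n$. For all jobs $u<v$, there is an edge from the last vertex of $u$ to the first vertex of $v$, called the *link* $(u,v)$. We only remove links, so a relaxation is described by its link set $L$.

Fix a method that is self-sustainable with respect to edges. Let $p_v(L,t)$ be the fraction of the vertices of job $v$ that have $f\le t$ in the timetable for $L$. Three facts hold.

- **(F1)** $p_v(L,t)$ is nondecreasing in $t$ and nonincreasing in $L$.
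- **(F2)** If $(u,v)\in L$ and $p_u(L,t)<1$, then $p_v(L,t)=0$ and $p_v(L,t+1)<1$.
- **(F3)** $\sum_v\big(p_v(L,t)-p_v(L,t-2)\big)\le 2m+1$.

Fact (F1) follows from self-sustainability. In (F2), job $v$ starts after time $t$ and has length $1$. For (F3), consider the vertices with $f\in(t-2,t]$. In each job, all of them except possibly the first execute entirely within $[t-2,t]$. These have total WCET at most $2m$, and the exceptions have total WCET at most $n\cdot(1/n)=1$.

The game begins with $L_1=\varnothing$ and with every job *pending*. Round $t=1,2,\dots$ has two steps.

1. Every pending job $v$ with $p_v(L_t,t)=1$ is *cleared* and ceases to be pending.
2. The adversary adds any links it likes, which gives $L_{t+1}$. A job is *available* if it is currently pending or was cleared in this round. If $u$ is available and $u<v$, the adversary may *restart $v$ from $u$*. This adds the link $(u,v)$ and makes $v$ pending.

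**Lemma 1.** *The game has the following properties.*

1. *If $(u,v)\in L_t$ and $u$ is pending at the start of round $t$, then $v$ is not cleared in round $t$.*
2. *At most $3mT$ clearings occur in the first $T$ rounds.*
3. *If some job is available in round $T$, then the timetable for $L_{T+1}$ has $R>T-1$.**Proof.* We show by induction that every job $u$ pending at the start of round $t$ satisfies
$$p_u(L_t,t-1)<1.\tag{2}$$
This holds for $t=1$. Assume it for $t$. By (F1), these jobs also satisfy $p_u(L_{t+1},t-1)<1$. Apply (F2) to the restarts of round $t$, in the order in which they are made. Every restarted job $v$ then satisfies
$$p_v(L_{t+1},t-1)=0,\qquad p_v(L_{t+1},t)<1.\tag{3}$$
A pending job that was not cleared has $p_v(L_{t+1},t)\le p_v(L_t,t)<1$. This proves (2) for $t+1$.

Property 1 follows from (2) and (F2). We have also shown that every job available in round $t$ has $p_u(L_{t+1},t-1)<1$, which gives Property 3.

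For Property 2, follow the values $p_v$ along the sequence of arguments
$$(L_1,-1),\ (L_1,1),\ (L_2,0),\ (L_2,2),\ \dots,\ (L_T,T-2),\ (L_T,T).$$
A move from $(L_t,t)$ to $(L_{t+1},t-1)$ increases no value. A move from $(L_t,t-2)$ to $(L_t,t)$ increases the values by at most $2m+1$ in total. Each $p_v$ starts at $0$ and equals $1$ whenever $v$ is cleared. By (3), it returns to $0$ between any two clearings of $v$. So there are at most $(2m+1)T\le3mT$ clearings. ∎

### B. The Strategy

The adversary wants the game to last almost $n$ rounds without creating a long path. It can gain time by linking many jobs into a path, which we call a *gate*. However, it cannot afford to join all gates together.

So it also releases some jobs just beyond the gate. If these are still pending when the gate ends, the adversary continues from one of them, and the gate becomes a dead end. If the method has run ahead and cleared them, the adversary restarts them and repeats the idea on a smaller scale. The method cannot run ahead on all $J$ scales very often, since that would take too many clearings.

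Divide jobs $1,\dots,n-1$ into $q$ consecutive *blocks* of $k$ jobs. A job is *live* until it is *retired* by the following process.

**Scouts.** A scout is launched from an available job at some block, and restarts all live jobs of that block from that job. In the first later round in which none of them remains pending, the block has been *swept*. The scout then retires one live job of the block that was cleared in this round. It restarts all live jobs of the next block from the retired job, and continues in the same way.

Algorithm 1 receives a level $j$, a range $X$ of $k^{2j}$ consecutive blocks, and an available job $u$ that precedes $X$. A scout launched by this call stops once it has swept the last block of $X$. In each round, all running scouts act before the algorithm does. Rounds pass only while some call is waiting in Line 7.

**Algorithm 1: Delay$(j,X,u)$**

```text
 1  if j = 0 then return u
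 2  split X into k² equal consecutive cells X[1], ..., X[k²];  i ← 1
 3  while i ≤ k² do
 4      Q ← the live jobs of X[i], ..., X[min(i+k−1, k²)];  i ← i+k
 5      restart all jobs of Q from u; link consecutive jobs of Q   // gate
 6      if i ≤ k² then launch a scout from u at the first block of X[i]
 7      wait until the last job of Q is cleared;  u ← that job
 8      while i ≤ k² and the scout has swept all of X[i] do
 9          u ← Delay(j−1, X[i], u);  i ← i+1
10      if i ≤ k² then                                     // X[i] is lost
11          u ← a pending live job in the scout's current block
12          stop the scout;  i ← i+1
13  return u
```

In round $1$, the adversary calls Algorithm 1 with level $J$, all $q$ blocks, and job $0$.

### C. The Correctness

We first check that the strategy is well defined.

A recursive call receives a cell only after the caller's scout has swept it. Hence scouts of enclosing calls never touch the range of a running call. Each block is visited by at most one scout per level, so it always has at least $k-J>0$ live jobs.

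In Line 11, the scout has swept every cell from its starting point up to $X[i-1]$, but it has not swept all of $X[i]$. It is therefore in $X[i]$, and its block contains a pending live job. Whenever $u$ is used, it is available and precedes the blocks to be restarted. Every returned job is available, and all scouts of a call have stopped when it returns.

Finally, the strategy performs finitely many restarts, and there are finitely many link sets. So every wait ends.

Let $T$ be the round in which the top call returns, and let $G'$ be the relaxation with link set $L_{T+1}$.

**Lemma 2.** $len(G')\le (J+2)q$.

*Proof.* Call the links between consecutive jobs of a gate *gate links*. Let $g(v)$ be the largest number of gate links on a path of links ending at job $v$.

A job that has an outgoing link never receives another incoming link, provided the links in Line 5 are added from left to right. Indeed, such a job is job $0$, or is retired, or lies in a gate or a lost cell. So adding a link can change $g$ only at the head of that link.

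Let $|X|$ be the number of jobs in $X$. We prove the following claim by induction on $j$.

> If a call starts with $g\le Y$ on $X\cup\{u\}$, then it ends with $g\le Y+j|X|/k$ on $X$ and on the returned job.

The case $j=0$ is immediate. For $j\ge1$, suppose that at Line 4 we have $g\le Y$ on $u$ and on all cells not yet processed. The scout adds only non-gate links, starting from $u$, and it works only in cells not yet processed. Those cells therefore keep $g\le Y$. In particular, the job selected in Line 11 has $g\le Y$, so the supposition holds again at the next execution of Line 4.

Now consider one iteration of the outer loop. Its gate has at most $|X|/k$ jobs, so $g\le Y+|X|/k$ on the gate. By induction, each recursive call raises this bound by at most $(j-1)|X|/k^3$. There are at most $k^2$ such calls, which proves the claim.

For the top call, the claim shows that a path has at most $Jq$ gate links. Every other link goes to a strictly later block, so a path has at most $q$ other links. A path thus meets at most $Jq+q+1\le(J+2)q$ jobs, each of length $1$. ∎

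**Lemma 3.** $T\,(1+3m/J)\ \ge\ (1-J/k)^2\,kq$.

*Proof.* In any call, each lost cell is preceded by its own gate of $k$ cells. A call therefore loses at most a $1/k$ fraction of its range. Calls of the same level have disjoint ranges, so at most $Jq/k$ blocks lie in lost cells.

Every other block either belongs to the cells of a gate or is the range of a level-$0$ call. Let $x$ and $z$ be the numbers of blocks of these two kinds. Then $x+z\ge(1-J/k)q$.

By Property 1 of Lemma 1, the wait for a gate of $\ell$ jobs lasts at least $\ell$ rounds. These waits do not overlap, so $T\ge x(k-J)$.

A block of the second kind has been swept by $J$ scouts in succession. Each sweep involves at least $k-J$ clearings. By Property 2, $3mT\ge zJ(k-J)$.

Adding the two estimates gives $T(1+3m/J)\ge(x+z)(k-J)$, and the lemma follows. ∎

**Theorem 1.** *Let $m\ge2$ and $\epsilon\in(0,1)$. There is a task $G$ with equal WCETs and $(m/\epsilon)^{O(m/\epsilon)}$ vertices with the following property. For every method that is self-sustainable with respect to edges, some $G'$ obtained from $G$ by removing edges satisfies*
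$$len(G')\le\frac{\epsilon\, vol(G')}{m}\qquad\text{and}\qquad R\ge(1-\epsilon)\,vol(G').$$
*Consequently, the best ratio that such methods can guarantee over all tasks is exactly $m$.*

*Proof.* Lemma 2 gives $len(G')\le(J+2)n/k\le\epsilon n/m$. Both $J/k$ and $3m/J$ are at most $\epsilon/4$, so Lemma 3 gives $T\ge(1-3\epsilon/4)(n-1)$. Since $n\ge k\ge8/\epsilon$, Property 3 of Lemma 1 gives
$$R>T-1\ge(1-3\epsilon/4)n-2\ge(1-\epsilon)n.$$
By (1), the ratio is at least $m(1-\epsilon)/(1+\epsilon)$. Example 1 gives the matching upper bound. ∎

Every work-conserving schedule of $G'$ finishes by $(1+\epsilon)\,vol(G')/m$. So the method loses almost a factor $m$ even against the worst of these schedules.

The proof examines only one increasing sequence of link sets. It therefore also applies to a method that sees this sequence one version at a time, remembers its answers, and never decreases any $f(v)$ along it.

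## V. Tasks of Polynomial Size

This section gives a different adversary that needs only polynomially many vertices. Section VI reuses it.

### A. The Framework

Fix an integer $r\ge5$, and put
$$D=r^2,\qquad M=m(D+1),\qquad \eta=\frac1{r(D+1)}.$$
A vertex is *light* if its WCET is $\eta$, and *heavy* if its WCET is $1$.

We build tasks in stages $t=0,\dots,D$. Each has disjoint *columns* $Y_1,Y_2,\dots$. A column is a set of at least $M$ light vertices without successors, so its volume is at least $m/r$.

There are $D$ *threads*. At stage $t$, thread $a\in\{1,\dots,D\}$ occupies column $Y_{a+t}$ and has an integer label $y_t(a)$, with $y_0(a)=0$. It is *active* if $y_t(a)\le r$. We maintain three conditions.

- **(C1)** If $t\ge1$ and $a$ is active, every vertex of $Y_{a+t}$ has a predecessor with $f\ge t$.
- **(C2)** If $a$ is active, every path ending in $Y_{a+t}$ has at most $y_t(a)$ heavy vertices.
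- **(C3)** Every path has at most $r$ heavy and $t+1$ light vertices.

An active thread is *fast* if all vertices of its column have $f<t+1$, and *slow* otherwise. Let $\delta_t(b)=1$ if $b$ is fast, and $\delta_t(b)=0$ for all other threads. Define
$$y_{t+1}(a)=\min_{b\le a}\big(y_t(b)+\delta_t(b)\big).\tag{4}$$
Choose one minimizer $b$ and call it the *parent* of $a$.

**Lemma 4.** *The labels satisfy $y_t(a+1)\le y_t(a)\le y_{t+1}(a)$. If $a$ is active at stage $t+1$, its parent is active at stage $t$. If (C1) holds at all stages, the last task has $R\ge r^2$.*

*Proof.* The minimum in (4) is over a set that grows with $a$, so labels are nonincreasing in $a$. Hence $y_{t+1}(a)\ge\min_{b\le a}y_t(b)=y_t(a)$. The parent $b$ satisfies $y_t(b)\le y_{t+1}(a)$, which gives the second statement.

By (C1), the columns of fast threads execute entirely within $[t,t+1]$. So at most $r$ threads are fast at each stage. There are $D$ threads and $D$ stages before the last, so some thread $a$ is fast in at most $r$ of those stages. Taking $b=a$ in (4) gives $y_D(a)\le r$. Now (C1) at stage $D$ gives $R\ge D$. ∎

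### B. The Construction

**Theorem 2.** *For every $m\ge25$, there is a task with $O(m^3)$ vertices for which every method that is self-sustainable with respect to both edges and WCETs has ratio at least $\lfloor\sqrt m\rfloor/5$.*

*Proof.* Let $r=\lfloor\sqrt m\rfloor$. Arrange $2D$ columns of $M+D$ light vertices in a line, each followed by $D$ *spare* vertices of WCET $1$. The task $G$ has all forward edges. At stage $0$, remove all edges and reduce the WCET of each spare to $1/(2D^2)$. Conditions (C1)–(C3) hold.

To pass from stage $t$ to stage $t+1$, consider each $b$ that is the parent of a thread active at stage $t+1$. Choose a vertex $z_b$ as follows.

- If $b$ is slow, let $z_b\in Y_{b+t}$ have $f\ge t+1$. Withdraw it from its column, keeping it in the task.
- If $b$ is fast, let $z_b$ be an unused spare directly following $Y_{b+t}$. Make it heavy, and give it the predecessors of one vertex of $Y_{b+t}$.

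Then, for each $a$ active at stage $t+1$ with parent $b$, add edges from $z_b$ to all remaining vertices of $Y_{a+t+1}$. Each column loses at most one vertex and uses at most one spare per stage, so enough remain.

The old task is a relaxation of the new one, so no value of $f$ decreases. In both cases $f(z_b)\ge t+1$, which gives (C1).

A path entering $Y_{a+t+1}$ by a new edge has at most $y_t(b)+\delta_t(b)=y_{t+1}(a)$ heavy vertices. A path can enter by an old edge only if $a<D$. It then has at most $y_t(a+1)\le y_{t+1}(a)$ heavy vertices. This gives (C2). Every new path has at most $r$ heavy vertices, and at most one more light vertex than some old path. This gives (C3).

The last task has $len\le r+1$. Its light vertices have volume at most $2rm+2r$. At most $rD\le rm$ spares are heavy, and the other spares have volume at most $1$. Thus $vol\le(3r+1)m$, and (1) gives $OPT\le4r+2\le5r$. Lemma 4 gives $R\ge r^2$. ∎

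Like Theorem 1, this proof uses a single increasing sequence of tasks. Here the sequence has only $r^2+1$ members.

## VI. The Price with Respect to WCETs

We now keep all edges fixed, as in [3]. The adversary can no longer connect a late vertex to the next column. Instead it will use a duplicate of that vertex, which is already connected to the column and whose WCET has so far been negligible. Section VI-A ensures that the method treats the duplicate like the original.

### A. The Patterns

An *ordered poset* is a finite partial order together with a linear extension. A *copy* of one ordered poset in another is a subset on which both induced orders are isomorphic to the given ones under the same bijection. This bijection is unique. We use the following theorem.

**Ramsey theorem for ordered posets** ([16], [17]). *For all ordered posets $A,B$ and every positive integer $s$, there is an ordered poset $C$ with the following property. For every coloring of the copies of $A$ in $C$ with $s$ colors, there is a copy of $B$ in $C$ in which all copies of $A$ have the same color.*

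A *pattern* is an ordered poset with at most $2DM+2D^D$ vertices, each marked light or heavy. An *embedding* of patterns is a mark-preserving isomorphism onto a copy.

Regard an ordered poset $U$ as a DAG with an edge for every comparable pair and with unit WCETs. A copy of a pattern in $U$ determines a relaxation. The vertices of the copy get WCET $\eta$ or $1$ according to their marks, and all other vertices get WCET $\eta/|U|$.

**Lemma 5.** *There is an ordered poset $U$ such that every method for $U$ that is self-sustainable with respect to WCETs admits a subset $B^*\subseteq U$ with these properties.*

1. *Every pattern has a copy in $B^*$.*
2. *For a vertex $v$ of a pattern $S$ and an integer $0\le t\le D$, the truth of $f(v)\ge t$ is the same for all copies of $S$ in $B^*$.*
3. *If this inequality holds in $S$ and $\phi$ embeds $S$ into a pattern $S'$, then $f(\phi(v))\ge t$ holds in $S'$.*

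*Proof.* List the finitely many patterns as $A_1,\dots,A_p$. Let $B_0$ be their disjoint union, ordered one after another. Let $B_i$ be given by the Ramsey theorem for $A_i$, $B_{i-1}$ and $(D+1)^{|A_i|}$ colors. Put $U=B_p$.

Color a copy of $A_i$ by the values $\min\{D,\lfloor f(v)\rfloor\}$ of its vertices in the corresponding relaxation. Find a copy of $B_{p-1}$ on which the coloring for $A_p$ is constant. Inside it, find a copy of $B_{p-2}$ on which the coloring for $A_{p-1}$ is constant, and so on. The final copy $B^*$ of $B_0$ has Properties 1 and 2.

For Property 3, take a copy of $S'$ in $B^*$. It contains a copy of $S$ through $\phi$. The relaxation for the smaller copy arises from that for the larger one by reducing WCETs. Self-sustainability gives the claim. ∎

We can now run the framework of Section V-A on patterns. Paths and successors refer to the pattern, and statements about $f$ refer to any of its copies in $B^*$.

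### B. The Construction

**Lemma 6.** *There are patterns $S_0,\dots,S_D$ satisfying (C1)–(C3). The pattern $S_t$ consists of $D+t$ columns of exactly $M$ vertices, ordered by index, and at most $D+D^2+\dots+D^t$ other vertices.*

*Proof.* Call the other vertices *helpers*. Let $S_0$ consist of $D$ columns with no comparable pairs and no helpers.

Given $S_t$, begin $S_{t+1}$ with $D+t+1$ columns. For each thread $a$ active at stage $t+1$, let $b$ be its parent and put $i=a+t+1$. Add the following vertices, which we call the *part* of $a$.

1. Identify the columns of $S_t$, in order, with the new columns other than $Y_i$. Add a private copy of all helpers of $S_t$, related to each other and to these columns exactly as in $S_t$. Since $b+t<i$, column $Y_{b+t}$ keeps its index.
2. Choose $v\in Y_{b+t}$. If $b$ is slow, choose it so that $f(v)\ge t+1$ in $S_t$. Add a helper $z_a$ whose ancestors are this part's copies of the ancestors of $v$. Make $z_a$ light if $b$ is slow, and heavy if $b$ is fast.
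3. Make $z_a$ and all its ancestors precede every vertex of $Y_i$ in the partial order.

Different parts are incomparable. The resulting relation is transitive, because column vertices are maximal and Step 3 uses a set that is closed under taking ancestors.

In the linear order, place each part among the column vertices as in $S_t$. Among that part and the columns, put $z_a$ directly after $v$. Merge the parts in any way consistent with these placements. The result is a linear extension, because $z_a$ comes before $Y_i$.

If $S_t$ has $h$ helpers, then $S_{t+1}$ has at most $D(h+1)$. This gives the stated count, which is at most $2D^D$. So $S_{t+1}$ is a pattern.

*Condition (C1).* Step 1 embeds $S_t$ into $S_{t+1}$, and the image avoids $Y_i$. Suppose $b$ is fast. By Lemma 5, either $t=0$ or $z_a$ has a predecessor with $f\ge t$. Since $z_a$ is heavy, $f(z_a)\ge t+1$.

Suppose $b$ is slow. Replace $v$ by $z_a$ in this embedding. Relative to the rest of the image, the two vertices have the same ancestors and the same position, and neither has a descendant. Both are light. So we again have an embedding, and Lemma 5 gives $f(z_a)\ge t+1$. In both cases, $z_a$ precedes all of $Y_i$.

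*Condition (C2).* Let $a$ be active at stage $t+1$, and consider a path ending in $Y_{a+t+1}$. Its helpers lie in the part of a single thread $a'$.

- If $a'=a$, it has at most $y_t(b)+\delta_t(b)=y_{t+1}(a)$ heavy vertices.
- If $a'<a$, it copies a path of $S_t$ ending in $Y_{a+t}$, so it has at most $y_t(a)$ heavy vertices.
- If $a'>a$, it copies a path of $S_t$ ending in $Y_{a+t+1}$, so it has at most $y_t(a+1)$ heavy vertices.

By Lemma 4, each bound is at most $y_{t+1}(a)$.

*Condition (C3).* A path either copies a path of $S_t$, or can be extended to one that passes through some $z_a$ and ends in $Y_{a+t+1}$. In the latter case it has at most $y_{t+1}(a)\le r$ heavy vertices. It also has at most one more light vertex than some path ending at $v$ in $S_t$. ∎

**Theorem 3.** *Let $r\ge5$ be an integer and $m\ge r^{2r^2}$. There is a task for which every method that is self-sustainable with respect to WCETs has ratio at least $r/4$, even on relaxations that keep all edges. Hence the best ratio that such methods can guarantee is $\Omega(\sqrt{\log m/\log\log m})$.*

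*Proof.* Take $U$ from Lemma 5 and the relaxation given by a copy of $S_D$ in $B^*$. By Lemmas 4 and 6, $R\ge r^2$.

The vertices outside the copy have total WCET at most $1$. So (C3) gives $len\le r+2$. Since $D^D=r^{2r^2}\le m$,
$$vol\le 2D\cdot\frac mr+2D^D+1\le(2r+3)m.$$
By (1), $OPT\le3r+5\le4r$. The largest admissible $r$ is of order $\sqrt{\log m/\log\log m}$. ∎

### C. Methods with Memory

Lemma 6 embeds each stage into the next in several different ways, so it does not follow a single sequence of tasks. The next theorem shows that a short sequence of WCET changes is much weaker than the sequence in Theorem 2.

**Theorem 4.** *Fix a DAG and an integer $N\ge1$, and let $K=\lfloor\log_2N\rfloor+1$. Suppose WCET vectors $c_1\le\dots\le c_N$ are revealed one at a time. One can choose timetables $f_1\le\dots\le f_N$, each before the next vector is revealed, such that every version satisfies $R\le len+K^2\,vol/m$.*

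*Proof.* For a vector $w\ge0$, let $x_w$ maximize $\sum_{v:\,w(v)>0}w(v)\log x(v)$ over the convex hull of the indicator vectors of paths. Put $\ell_w(v)=w(v)/x_w(v)$, with value $0$ if $w(v)=0$. At $x_w$, the derivative toward any path $\lambda$ is nonpositive. Also, a path meets an antichain $A$ at most once. Therefore
$$\sum_{v\in\lambda}\ell_w(v)\le\sum_{v\in V}w(v),\qquad\sum_{v\in A}x_w(v)\le1.\tag{5}$$

Put $c_0=0$. For each dyadic interval $I=(a,b]=(i2^j,(i+1)2^j]$ with integers $i,j\ge0$ and $b\le N$, let $w_I=c_b-c_a$. Define
$$d_t=c_t+\frac Km\sum_{I\subseteq(0,t]}\ell_{w_I}.$$
Let $f_t(v)$ be the largest $d_t$-length of a path ending at $v$. Since $d_t$ is nondecreasing in $t$, so is $f_t$. The intervals have at most $K$ different lengths, and those of equal length are disjoint. So (5) gives the bound on $R$.

It remains to check that $f_t$ is a timetable. Run $v$ at rate $c_t(v)/d_t(v)\le1$ throughout $(f_t(v)-d_t(v),f_t(v)]$. Partition $(0,t]$ into at most $K$ dyadic intervals. The rate of $v$ is at most $(m/K)\sum_Ix_{w_I}(v)$, summed over these intervals. The vertices running at any instant form an antichain, so by (5) their total rate is at most $m$. Between consecutive window endpoints, McNaughton's rule [20] converts these rates into a preemptive schedule. ∎

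Table II summarizes the results for methods in the sense of Definition 2.

**Table II. Worst-case ratio of self-sustainable methods**

| Self-sustainable with respect to | Tasks | Lower bound | Upper bound |
|---|---|---|---|
| Edges, or edges and WCETs | all | $m$ | $m$ |
| Edges and WCETs | $O(m^3)$ vertices | $\Omega(\sqrt m)$ | $m$ |
| WCETs | all | $\Omega(\sqrt{\log m/\log\log m})$ | $m$ |

## VII. Conclusion

A response time bound can be self-sustainable and within a factor of two of the optimum, but a timetable in general cannot. If removing an edge must never delay any vertex, no deterministic offline method has a better worst-case ratio than sequential execution. If only WCETs may change, no constant ratio is possible for all $m$.

The exact ratio for WCETs remains open, and our task for that case is extremely large because it comes from Ramsey theory. We also leave open whether randomization helps, and whether tasks of polynomial size can force a ratio of $\Omega(m)$ with respect to edges.

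## References

[1] R. L. Graham, "Bounds on multiprocessing timing anomalies," *SIAM J. Appl. Math.*, 1969.

[2] Q. He, N. Guan, M. Lv, X. Jiang, and W. Chang, "Bounding the response time of DAG tasks using long paths," *RTSS*, 2022.

[3] Q. He, N. Guan, S. Zhao, and M. Lv, "Multi-path bound for DAG tasks," arXiv:2310.15471, 2023.

[4] S. Baruah and A. Burns, "Sustainable scheduling analysis," *RTSS*, 2006.

[5] T. P. Baker and S. K. Baruah, "Sustainable multiprocessor scheduling of sporadic task systems," *ECRTS*, 2009.

[6] A. Saifullah, D. Ferry, J. Li, K. Agrawal, C. Lu, and C. D. Gill, "Parallel real-time scheduling of DAGs," *IEEE Trans. Parallel Distrib. Syst.*, 2014.

[7] G. K. Manacher, "Production and stabilization of real-time task schedules," *J. ACM*, 1967.

[8] R. Ha and J. W. S. Liu, "Validating timing constraints in multiprocessor and distributed real-time systems," *ICDCS*, 1994.

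[9] P. Voudouris, P. Stenström, and R. Pathan, "Timing-anomaly free dynamic scheduling of task-based parallel applications," *RTAS*, 2017.

[10] P. Chen, W. Liu, X. Jiang, Q. He, and N. Guan, "Timing-anomaly free dynamic scheduling of conditional DAG tasks on multi-core systems," *ACM Trans. Embed. Comput. Syst.*, 2019.

[11] Y. Zhu et al., "A timing-anomaly free dynamic scheduling on heterogeneous systems," arXiv:2601.20445, 2026.

[12] S. Hahn and J. Reineke, "Design and analysis of SIC: A provably timing-predictable pipelined processor core," *RTSS*, 2018.

[13] N. Immorlica, M. Mahdian, and V. S. Mirrokni, "Limitations of cross-monotonic cost-sharing schemes," *ACM Trans. Algorithms*, 2008.

[14] D. R. Jefferson, "Virtual time," *ACM Trans. Program. Lang. Syst.*, 1985.

[15] A. C. Yao, "Should tables be sorted?" *J. ACM*, 1981.

[16] J. Nešetřil and V. Rödl, "Combinatorial partitions of finite posets and lattices—Ramsey lattices," *Algebra Universalis*, 1984.

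[17] M. Paoli, W. T. Trotter, and J. W. Walker, "Graphs and orders in Ramsey theory and in dimension theory," in *Graphs and Order*, Reidel, 1985.

[18] I. Csiszár, J. Körner, L. Lovász, K. Marton, and G. Simonyi, "Entropy splitting for antiblocking corners and perfect graphs," *Combinatorica*, 1990.

[19] J. L. Bentley and J. B. Saxe, "Decomposable searching problems I: Static-to-dynamic transformation," *J. Algorithms*, 1980.

[20] R. McNaughton, "Scheduling with deadlines and loss functions," *Management Science*, 1959.
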